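\documentclass[amsmath,amssymb,pre,onecolumn]{revtex4}
\begin{document}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\title{Maximal cocircularity and the exclusion of pinwheels in visual maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Edges in natural scenes tend to lie on common circles. Lee, Yahyanejad, and Kardar introduced a joint histogram that detects such ties between orientation and topography in cortical maps. We ask how strong the tie can be. For any map on a bounded region, the excess of cocircular pairs in a Poisson window of angular width $\delta$, integrated over the logarithm of their separation, is at most $\frac12\ln(1/\delta)$. Among maps on such regions that are continuous almost everywhere, the bound is attained exactly by packings of circular rings, each carrying a concentric or a radial pattern. These are the centric arrangements proposed by Braitenberg and Braitenberg, and they contain no pinwheels of charge $\pm1/2$. Ideal circular pinwheel cores of charge $+1/2$ and $-1/2$, covering area fractions $f_+$ and $f_-$, reduce the bound by the factor $1-f_+/9-f_-/25$.
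\end{abstract}

\maketitle

\section{Introduction}

Before orientation preference (OP) could be imaged across the visual cortex, its layout had to be inferred from electrode tracks. Braitenberg and Braitenberg proposed that orientations are arranged radially or concentrically around a set of centers\cite{BB}. Optical imaging did find centers\cite{BG}, but the OP turns around these {\em pinwheels} by $\pm180^\circ$ instead of $360^\circ$. Many later models dropped any link between the OP and directions in the cortical plane, and are invariant when all orientations are shifted by a common angle\cite{WG}.

Lee, Yahyanejad, and Kardar (LYK) argued that only joint rotations of orientation and topography are a true symmetry\cite{LYK}; see also Refs.~\cite{Bressloff,TC}. As a test, they sorted pairs of points by their relative OP and by the direction of the line between them. In monkey and cat they found a dependence on this direction of up to about 20\%. Part of their motivation came from natural images, where the corresponding statistics peak at pairs of edges tangent to a common circle\cite{Sigman}. Such pairs are called {\em cocircular}\cite{PZ}. Two later developments are closest to our subject:

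\par\noindent{\em (a)} Schnabel, Kaschube, L\"owel, and Wolf described the loss of full symmetry in Gaussian maps by an order parameter between $-1$ and $1$\cite{SKLW}. It compares the power in Fourier modes that are even and odd under reflection, and was subsequently computed for the planforms of a nonlinear model\cite{SKW}. Its extreme values are reached by arbitrary superpositions of modes of one parity, which can be rich in pinwheels.

\par\noindent{\em (b)} Hunt {\em et al.} compared the pair statistics of cat maps with those of natural images, and found biases that were not consistently related to the visual input\cite{Hunt}.

These studies measure or model the bias. To our knowledge, it has not been asked how large the cocircular peak of the LYK histogram can be, or which maps make it largest. Edges along a single circle are all mutually cocircular, but a map has to fill an area with one orientation per point. We show that this imposes a sharp bound. Our main result is that, on a bounded region and for maps continuous almost everywhere, the bound is reached only by the Braitenberg arrangement. In this extreme case a two-point statistic determines the geometry.

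The results are stated in Sec.~\ref{histogram} and derived in Sec.~\ref{maximal}. The bound follows from a linear analysis, in which the even--odd decomposition of {\em (a)} is applied to every harmonic of the OP. Equality is a nonlinear problem, as the harmonics are powers of one field. The longer steps of its solution are in the supporting information.

\section{Cocircularity in the joint histogram}\label{histogram}

We identify the cortex with the visual field, and write points as complex numbers $x=x_1+ix_2$. A {\em map} is a measurable angle $\theta(x)$, defined modulo $\pi$ on a measurable region $\Omega$ of positive area $|\Omega|$. The region is bounded unless stated otherwise. We set $z=e^{2i\theta}$ on $\Omega$, and $z=0$ elsewhere. Maps that agree almost everywhere (a.e.) have the same histograms, and will not be distinguished.

For points $x$ and $y=x+Re^{i\phi}$, the LYK histogram $h_R$ has the arguments $2[\theta(x)-\theta(y)]$ and $2[\phi-\theta(y)]$. The first minus twice the second is
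\be
\psi=2\left[\theta(x)+\theta(y)-2\phi\right].
\ee
This angle vanishes modulo $2\pi$ exactly when the two orientations are tangent to a common circle or line. Averages over the histogram, per unit area, are denoted by
\be
\langle F\rangle_R=\frac1{|\Omega|}\int_\Omega d^2x\int_0^{2\pi}\frac{d\phi}{2\pi}\,
1_\Omega\!\left(x+Re^{i\phi}\right)F(\psi).
\ee
As a smooth bin around $\psi=0$ we use
\be
F_\delta(\psi)=2\sum_{n\ge1}(1-\delta)^n\cos n\psi,\qquad 0<\delta<1 .
\ee
This is the Poisson kernel, a positive peak of width about $\delta$, minus its mean. Thus $\langle F_\delta\rangle_R$ is the excess of cocircular pairs, and is zero if $h_R$ does not depend on its second argument. Giving equal weight to all scales, we define the {\em total cocircularity} and its harmonics by
\be\label{S}
S_\delta=\int_0^\infty\langle F_\delta\rangle_R\,\frac{dR}R,\qquad
C_n=4n\int_0^\infty\langle e^{in\psi}\rangle_R\,\frac{dR}R .
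\ee

A {\em ring} is a set $\{R_1<|x-c|<R_2\}$ with $0\le R_1<R_2<\infty$. We call a map {\em centric} if $\Omega$ is, up to a null set, a finite or countable union of disjoint rings, on each of which either $\theta=\arg(x-c)$ (radial) or $\theta=\arg(x-c)+\pi/2$ (concentric). The center $c$ may differ from ring to ring.

\medskip\noindent{\bf Theorem 1.} {\em Every map on a bounded region satisfies $|C_n|\le1$ for all $n\geq1$, and
\be\label{bound}
S_\delta\le\tfrac12\ln(1/\delta).
\ee
Equality for one $\delta$ is equivalent to $C_n=1$ for all $n$. It holds for every centric map, and every bounded open region carries such a map.}

\medskip
We call a map {\em extremal} if it attains the bound.

\medskip\noindent{\bf Theorem 2.} {\em Consider an extremal map on a bounded region. Every point of $\Omega$ at which $z$ is continuous lies in a ring on which the map is a.e.\ radial or a.e.\ concentric. If $z$ is continuous at almost every point of $\Omega$, the map is centric.}

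\medskip
The last hypothesis allows infinitely many point singularities and fractures, as well as fractal sets of discontinuities. Within this class, a map with the same histograms as a centric map must itself be centric.

The cost of pinwheels can also be made quantitative. An {\em ideal core} of charge $\pm1/2$ is a disc in $\Omega$, with center $c$, on which $\theta=\pm\frac12\arg(x-c)+{\rm const}$.

\medskip\noindent{\bf Theorem 3.} {\em Suppose that disjoint ideal cores of charge $+1/2$ and $-1/2$ cover fractions $f_+$ and $f_-$ of a bounded region. Then, whatever the map between the cores,
\be\label{cost}
|C_n|\le1-\frac{f_+}9-\frac{f_-}{25}\quad\mbox{for all }n,\qquad
S_\delta\le\left(1-\frac{f_+}9-\frac{f_-}{25}\right)\frac12\ln\frac1\delta .
\ee}

The topographic axis was not known in the data of LYK. A change of axis adds a constant to $\theta$, and so translates $\psi$. The bounds therefore hold for a bin at any position, and can be applied without knowing the axis.

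\section{Maps of maximal cocircularity}\label{maximal}

Throughout, $m=2n$, $\partial=(\partial_1-i\partial_2)/2$, and $\bar\partial=(\partial_1+i\partial_2)/2$.

\subsection{Linear analysis}

Let $\widehat{z^n}({\bf q})$ be the Fourier transform of $z^n$, and define $w_n={\cal U}z^n$ by
\be
\widehat w_n({\bf q})=e^{-im\arg{\bf q}}\;\widehat{z^n}({\bf q}).
\ee
The operator ${\cal U}$ is unitary on $L^2$, so that $\|w_n\|^2=|\Omega|$. The real and imaginary parts of $w_n$ play the role of the longitudinal and transverse components in LYK. For $n=1$ they are the even and odd parts of Ref.~\cite{SKW}, known in gravitational lensing as E and B modes\cite{lensing}.

Since $e^{in\psi}=z^n(x)z^n(y)e^{-4in\phi}$, Parseval's formula and the angular integral give
\be\label{bessel}
\langle e^{in\psi}\rangle_R=\frac1{|\Omega|}\int\frac{d^2q}{(2\pi)^2}\,
J_{4n}(qR)\,\widehat w_n({\bf q})\,\widehat w_n(-{\bf q}).
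\ee
For $\nu\ge1$ and $t>0$, the Bessel functions obey $|J_\nu(t)|\le\min(t,t^{-1/3},\nu^{-1/3})$\cite{Landau}. The integrals in Eq.~(\ref{S}) thus converge absolutely, and may be exchanged with the sum over $n$ and the integral over ${\bf q}$. Using $\int_0^\infty J_\nu(t)\,dt/t=1/\nu$, we obtain
\be\label{sumrule}
C_n=\frac1{|\Omega|}\int w_n^2\,d^2x,\qquad
\re C_n=1-\frac{2\|\im w_n\|^2}{|\Omega|},\qquad
S_\delta=\sum_{n\ge1}\frac{(1-\delta)^n}{2n}\,\re C_n .
\ee
This proves the inequalities of Theorem 1, and shows that a map is extremal exactly when every $w_n$ is real.

On a radial or concentric ring about the origin, $z^n$ is $e^{im\arg x}$ times a real function of $|x|$. The contribution of this ring to $\widehat w_n$ is then a real function of $q$, and its contribution to $w_n$ is real. The same holds for any center, and the sum over disjoint rings converges in $L^2$. Centric maps are therefore extremal. By Vitali's covering theorem, any bounded open set is filled by disjoint discs up to a null set, which completes the proof of Theorem 1. This way of attaining a bound is familiar from the sphere assemblages used for composites and polycrystals\cite{HS}.

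At a single separation the peak can be much higher. Equation~(\ref{bessel}) gives $\langle F_\delta\rangle_R\le2\sum_n(1-\delta)^n(4n)^{-1/3}=O(\delta^{-2/3})$, and this order is attained. To see this, divide a square of side $10R$ into horizontal strips of width $R$, carrying alternately the rainbows $\theta=\pm2x_1/R$. For a pair going from a plus strip to the next one above, $\psi=-4(\phi+\cos\phi)$, which vanishes modulo $2\pi$ to third order at $\phi=\pi/2$. A fraction of order $\delta^{1/3}$ of all pairs thus falls where $F_\delta$ is of order $1/\delta$, while $F_\delta\ge-1$ everywhere.

\subsection{The cost of pinwheels}

We next prove Theorem 3. Adding a constant to $\theta$ changes the phase of $C_n$ and preserves ideal cores, so it is enough to bound $\re C_n$.

For a core $D$, let $V_D=\{\bar\partial^mu:u\in H_0^m(D)\}$. This is a closed subspace of $L^2(D)$, whose orthogonal complement is the kernel of $\partial^m$. Since ${\cal U}\bar\partial^mu=(\nabla^2/4)^nu$, the space ${\cal U}V_D$ consists of functions supported in $D$, and is invariant under complex conjugation. The orthogonal projections $\Pi_D$ onto these spaces therefore satisfy
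\be
\|\im w_n\|^2\ge\sum_D\|\im\Pi_Dw_n\|^2 .
\ee
On $D$ the field $z^n$ has angular frequency $\pm n$ about the center, so $\Pi_Dw_n$ has angular frequency $\pm n-2n\ne0$. Its real and imaginary parts thus have equal norms, and
\be
2\|\im\Pi_Dw_n\|^2=\|\Pi_Dw_n\|^2={\rm dist}^2_{L^2(D)}\left(z^n,\ker\partial^m\right).
\ee

Take $D$ to be the unit disc. The elements of the kernel with frequency $\pm n$ are spanned by $x^j\bar x^l$, with $0\le j<2n$, $l\geq0$, and $j-l=\pm n$. Their radial exponents are $\lambda=n,n+2,\ldots,3n-2$ for the upper sign, and $\lambda=n,n+2,\ldots,5n-2$ for the lower sign. By Cauchy's determinant formula, the squared distance from $1$ to the span of the powers $r^\lambda$ in $L^2([0,1],2r\,dr)$ is $\prod_\lambda[\lambda/(\lambda+2)]^2$. The product telescopes to $1/9$ or $1/25$, independently of $n$. Summing over cores and using Eq.~(\ref{sumrule}) gives Eq.~(\ref{cost}).

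\subsection{Nonlinear analysis}

As $\partial^mz^n=(\nabla^2/4)^nw_n$, a map is extremal exactly when
\be\label{pde}
\partial^{2n}z^n=\bar\partial^{2n}\bar z^{\,n},\qquad n=1,2,\ldots,
\ee
as distributions on the whole plane. These equations are invariant under translations, dilations, joint rotations, and $\theta\to\theta+\pi/2$. Testing them against $x^{2n}$ gives $\int z^n=0$. An extremal map thus represents all orientations equally, and is not constant on any open subset of $\Omega$.

The first equation alone does not force circles. It holds whenever $\partial z=\bar\partial p$ with $p$ real, which is the equilibrium condition for a perfectly plastic solid in plane strain\cite{Hill}. For example, remove from the square with corners $\pm1\pm i$ the square with corners $\pm(2-\sqrt2)$, $\pm i(2-\sqrt2)$. Cut the remaining frame into eight triangles by joining each inner corner to the two nearest outer ones, and let $\theta$ in each triangle be parallel to its side on the boundary. Take $p=0$ outside, $-1$ in the outer triangles, $\sqrt2-1$ in the inner ones, and $\sqrt2$ in the hole. Across each edge with unit normal $N$, the jump of $z$ is $N^2$ times that of $p$. Hence $\partial z=\bar\partial p$, and $C_1=1$.

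The full sequence of equations is far more restrictive. The following two statements are proved in the supporting information. We write $P_{c,\gamma}$ for the set of points other than $c$ that have a neighborhood on which $z=e^{2i[\arg(x-c)+\gamma]}$ a.e. On this set the orientations follow logarithmic spirals about $c$.

\medskip\noindent{\bf Proposition 1.} {\em Let a map on a possibly unbounded region satisfy Eq.~(\ref{pde}), with $\theta$ not constant on any open set.

(i) If $z$ is continuous at a point of $\Omega$, the map is smooth near that point.

(ii) Every connected open subset of $\Omega$ on which the map is smooth lies in some $P_{c,\gamma}$.

(iii) The reflection $x\mapsto2c-x$ takes $P_{c,\gamma}$ into $P_{c,-\gamma}$.}

\medskip\noindent{\bf Proposition 2.} {\em For an extremal map on a bounded region, each $P_{c,\gamma}$ is invariant under rotations about $c$.}

\medskip
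Theorem 2 now follows. A point of continuity lies in some $P_{c,\gamma}$, which is a union of rings by Proposition 2. Part (iii) of Proposition 1 then gives $P_{c,\gamma}\subset P_{c,-\gamma}$, so that $\gamma=0$ or $\pi/2$ modulo $\pi$. Two different patterns of this kind cannot agree on an open set. The connected components of all the sets $P_{c,\gamma}$ are therefore disjoint rings, and are countable in number. They lie in $\Omega$ up to null sets, and contain every point of $\Omega$ at which $z$ is continuous.

The obstruction to pinwheels is also present without a boundary. For a doubly periodic map on the whole plane, define the histograms per unit cell. The integral in Eq.~(\ref{bessel}) becomes a sum over ${\bf q}\ne0$, so Eq.~(\ref{bound}) still holds. Equality requires Eq.~(\ref{pde}), and that each $z^n$ has zero mean. If the map is continuous except at finitely many points per cell, Proposition 1 would make it a single spiral, which is not periodic. The bound is thus strict for every such pinwheel crystal.

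\section{Conclusions}

The cocircular peak of the LYK histogram, summed over scales, has a ceiling that does not depend on any model of development. On bounded regions, and among maps continuous almost everywhere, it is reached exactly by packings of radial and concentric rings. Equivalently, these packings are the ground states, in that class, of orientations coupled by the scale-free interaction $-F_\delta(\psi)/R^2$. The centric layout of Ref.~\cite{BB} is in this sense the best match to the cocircularity of natural scenes, and a map with ordinary pinwheels necessarily falls short of it.

The order parameter of Refs.~\cite{SKLW,SKW} concerns one harmonic, weighted by selectivity, and is maximal on a linear space of fields. The rigidity found here comes from imposing that condition on all powers of a unit field. The nearest result of this type that we know is due to Jabin, Otto, and Perthame\cite{JOP}. They showed that a divergence-free unit vector field on the plane, obeying an infinite family of first-order conservation laws, is constant or a single vortex. Equations~(\ref{pde}) are of unbounded order, and allow infinitely many centers separated by a fractal set.

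We have not determined whether extremal maps that are discontinuous on a set of positive area must be centric. Nor do we know whether finitely many harmonics would suffice in Theorem 2.

\bigskip
\begin{center}
{\bf SUPPORTING INFORMATION}
\end{center}

\noindent Unless stated otherwise, the map satisfies the hypotheses of Proposition 1. Limits in $m=2n$ are taken through even integers, and the positive constants $C$ and $\epsilon$ do not depend on $m$.

\bigskip\noindent{\bf Smoothness from Two Harmonics}

\noindent Let $z$ be continuous at $x_0\in\Omega$. After a joint rotation, $\theta$ is a real function near $x_0$ that tends to zero there. Write $(\partial_1+i\partial_2)^m=L_m+iL'_m$, with real operators $L_m$ and $L_m'$. Equation~(\ref{pde}) reads $L_m\sin m\theta=L'_m\cos m\theta$, or
\be
L_m\theta=L_m\left(\theta-\frac{\sin m\theta}m\right)+L'_m\,\frac{\cos m\theta-1}m .
\ee
Since $2L_2^2-L_4=\nabla^4$, the cases $m=2$ and $4$ combine into
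\be
\nabla^4\theta=\sum_j{\cal L}_jG_j(\theta).
\ee
The sum is finite, the ${\cal L}_j$ are fourth-order operators with constant coefficients, and the $G_j$ are smooth functions with $G_j(0)=G_j'(0)=0$. Multiplying by a cutoff $\chi$ supported near $x_0$ gives
\be\label{cutoff}
\chi\theta=\sum_j(1+\nabla^4)^{-1}{\cal L}_j\left[\chi G_j(\theta)\right]+\rho .
\ee
The operators $(1+\nabla^4)^{-1}{\cal L}_j$ are bounded on $L^p$ for $1<p<\infty$, by Mikhlin's theorem. Commutators with $\chi$ have order at most three. Hence $\rho\in W^{k+1,p}$ whenever the bounded function $\theta$ is locally in $W^{k,p}$.

Apply a difference quotient $d_h$ to Eq.~(\ref{cutoff}). If $|G_j'(\theta)|\le\eta$ near the support of $\chi$, we get, for $k=0$,
\be\label{absorb}
\|d_h\nabla^k(\chi\theta)\|_p\le C_p\,\eta\,\|d_h\nabla^k(\chi\theta)\|_p+C,
\ee
uniformly for small $h$. With a small enough support the first term on the right is absorbed, and $\theta\in W^{1,p}$ near $x_0$. The choice $p=4$ makes $\theta$ continuous on a neighborhood of $x_0$. Repeating the argument at each point of this neighborhood gives $\theta\in W^{1,p}_{\rm loc}$ there for all finite $p$.

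Suppose now that $\theta\in W^{k,p}_{\rm loc}$ for some $k\ge1$ and all finite $p$. Then $\nabla^k[\chi G_j(\theta)]-G_j'(\theta)\nabla^k(\chi\theta)$ lies in $W^{1,p}$, and $[d_hG_j'(\theta)]\nabla^k(\chi\theta)$ is bounded in $L^p$, by H\"older's inequality. Thus Eq.~(\ref{absorb}) holds for this $k$. Induction proves Proposition 1(i).

\bigskip\noindent{\bf A Mirror Identity for Wave Packets}

\noindent We probe the high harmonics with powers of
\be
g(v)=\left(1+\frac{\bar v}2\right)\exp\left(-\frac v2-\frac{|v|^2}4\right).
\ee
The inequality $|1+w|\le\exp(\re w+|w|^2/2)$ and a Taylor expansion give
\be\label{g}
|g(v)|\le e^{-|v|^2/8},\qquad
\ln g(v)=-i\,\im v-\frac{\bar v^2}8-\frac{|v|^2}4+O(|v|^3).
\ee
For a point $x$ and a complex number $a\ne0$, define
\be
W_m(x,a)=m\,e^{-im\arg a}\int z^n(x+av)\,g(v)^m\,d^2v ,
\ee
so that $|W_m|\le8\pi$. Equation~(\ref{pde}) implies the exact relation
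\be\label{mirror}
W_m(x-2a,-a)=\overline{W_m(x,a)} .
\ee
By the symmetries of Eq.~(\ref{pde}), it suffices to check this for $x=a=1$. The Gaussian $u(w)=\exp[-m(w-1)(\bar w+1)/4]$ satisfies
\be
\partial^mu=(m/2)^m\,g(w-1)^m,\qquad
\bar\partial^mu=(m/2)^m\,\overline{g(-w-1)}^{\,m}.
\ee
Inserting these in $\int z^n\,\partial^mu=\int\bar z^n\,\bar\partial^mu$ gives Eq.~(\ref{mirror}).

Let $\vartheta$ be a smooth angle with nonzero gradient on an open set $V$. Its {\em arm} $a(x)$ is defined by
\be\label{arm}
d\vartheta=\im(dx/a),\qquad\mbox{that is,}\qquad 1/a=\partial_2\vartheta+i\partial_1\vartheta .
\ee
A spiral about $c$ has $a=x-c$. Let $H(v)=\sum H_{jl}v_jv_l$ be the Hessian form of $v\mapsto\vartheta(x+a(x)v)$ at $v=0$, and set
\be\label{A}
K(x,v)=\exp\left[\frac i2H(v)-\frac{\bar v^2}8-\frac{|v|^2}4\right],\qquad
A^\vartheta(x)=\int K(x,v)\,d^2v .
\ee
This Gaussian integral is continuous in $x$ and never zero. Finally, put
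\be
W_m^\vartheta(x)=e^{-im[\vartheta(x)-\arg a(x)]}\,W_m(x,a(x)).
\ee

\noindent{\bf Lemma.} {\em The following hold for any map, on a bounded or unbounded region, without assuming Eq.~(\ref{pde}).

(a) If $z=e^{2i\vartheta}$ a.e.\ on $V$, then $W_m^\vartheta\to A^\vartheta$ at every point of $V$.

(b) If $W^\vartheta_m$ has a nonzero limit at every point of $V$, then $z=e^{2i\vartheta}$ a.e.\ on $V$.

(c) For any point $y$, and distinct $a_1,\ldots,a_l$ in a compact set not containing zero, $\limsup_m\sum_j|W_m(y,a_j)|^2$ is bounded by a constant that depends only on that set.

(d) Suppose that $z=0$ near $y$, or that $y\in P_{c,\gamma}$ and $a\ne y-c$. Then $|W_m|\le Ce^{-\epsilon m}$ on a neighborhood of $(y,a)$.}

\medskip
{\em Proof.} Let $u_m=(ze^{-2i\vartheta})^n$ on $V$, and $u_m=0$ elsewhere. Rescaling $v$ and using Eq.~(\ref{g}), we have
\be
W_m^\vartheta(x)=\int u_m\!\left(x+\frac{a(x)v}{\sqrt m}\right)K(x,v)\,d^2v+o(1),
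\ee
locally uniformly in $V$. This gives (a).

Next integrate against a test function $\chi$ on $V$. For fixed $v$, the substitution $x\mapsto x+a(x)v/\sqrt m$ tends to the identity in $C^1$ on the support of $\chi$. Since $|u_m|\le1$, it follows that $\int\chi W_m^\vartheta=\int\chi A^\vartheta u_m+o(1)$. The Ces\`aro means of $u_m$ converge boundedly to the indicator of $\{z=e^{2i\vartheta}\}$. Hence the limit of $W_m^\vartheta$ vanishes a.e.\ outside that set, which proves (b).

For (c), write
\be
|W_m(y,a)|=|a|^{-2}\left|\int z^n\!\left(y+\frac\zeta{\sqrt m}\right)e^{-\epsilon|\zeta|^2}\,
\xi_{m,a}(\zeta)\,d^2\zeta\right|,\qquad
\xi_{m,a}=e^{\epsilon|\zeta|^2}g\!\left(\frac\zeta{a\sqrt m}\right)^m .
\ee
Choose $\epsilon$ small, depending on the compact set. By Eq.~(\ref{g}), $\xi_{m,a}$ is a fixed Gaussian times $e^{-i\sqrt m\,\im(\zeta/a)}$, up to an error that vanishes in $L^2$. These functions have uniformly bounded norms, and for distinct $a$ they become orthogonal by the Riemann--Lebesgue lemma. Bessel's inequality gives (c).

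For (d), the part of the integral outside a small square $|v_1|,|v_2|\le\eta$ is exponentially small by Eq.~(\ref{g}). This settles the case $z=0$. In the spiral case, the integrand on the square is $e^{m\Phi(v)}$ with $\Phi$ real analytic and $\re\Phi\le-|v|^2/8$. Its linear part, $i\,\im\{[a/(y-c)-1]v\}$, is imaginary and nonzero. Choose $j$ with $\partial_j\Phi(0)\ne0$. If $\eta$ is small, a small imaginary shift of the $v_j$ contour, of the appropriate sign, lowers $\re\Phi$ by a fixed amount throughout the square. On the connecting sides $\re\Phi\le-\eta^2/8$. The same contour works for all nearby $(y,a)$. \hfill$\Box$

\bigskip\noindent{\bf Partner Points and Conservation of Area}

\noindent Suppose that $\theta$ is smooth with nonzero gradient on an open set, and let $a$ be its arm. We call $Y(x)=x-2a(x)$ the {\em partner} of $x$. Write its differential as $dY=a\,Mv$ for $dx=av$, with a real $2\times2$ matrix $M$ acting on $(v_1,v_2)$. Differentiating Eq.~(\ref{arm}) gives
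\be\label{M}
M=\begin{pmatrix}1+2H_{12}&2H_{22}\\2H_{11}&1+2H_{12}\end{pmatrix},\qquad
\det M=1+4H_{12}-4\det H .
\ee
The integral in Eq.~(\ref{A}) obeys $(2\pi/A^\theta)^2=(\frac34-iH_{11})(\frac14-iH_{22})+(\frac14+H_{12})^2$, or
\be\label{AM}
\left(4\pi/A^\theta\right)^2=1+\det M-M_{11}-\tfrac i2\left(M_{21}+3M_{12}\right).
\ee
We show that $\det M=1$.

First, $\det M$ cannot vanish on an open set. If it did, the constant rank theorem would give a compact arc on which $Y$ has a constant value $y$. The arms $a=(x-y)/2$ along the arc are distinct. By Eq.~(\ref{mirror}) and part (a) of the Lemma, $|W_m(y,-a)|\to|A^\theta(x)|$, which is bounded below on the arc. Taking many points of the arc contradicts part (c).

Near a point with $\det M\ne0$, the partner map is a diffeomorphism. Define an angle $\vartheta$ on its image by
\be\label{partner}
\vartheta(Y(x))=2\arg a(x)-\theta(x).
\ee
Then $d\vartheta=\im[(2\,da-dx)/a]=\im[dY/(-a)]$, so the arm of $\vartheta$ at $Y(x)$ is $-a(x)$. Equation~(\ref{mirror}) now gives
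\be
W_m^\vartheta(Y(x))=\overline{W_m^\theta(x)}\longrightarrow\overline{A^\theta(x)}\ne0 .
\ee
By part (b), $z=e^{2i\vartheta}$ a.e.\ near the partner, although no regularity was assumed there. For a spiral, $Y=2c-x$, and Eq.~(\ref{partner}) replaces $\gamma$ by $-\gamma$. This proves Proposition 1(iii).

Part (a) now applies at the partner as well, and yields $A^\vartheta(Y(x))=\overline{A^\theta(x)}$. The partner map of $\vartheta$ is $Y^{-1}$, with matrix $M^{-1}$. Since $M_{11}=M_{22}$, replacing $M$ by $M^{-1}$ conjugates the right side of Eq.~(\ref{AM}) and divides it by $\det M$. As that side is nonzero, $\det M=1$. By density and continuity,
\be\label{MA}
\det H=H_{12}
\ee
wherever $\theta$ is smooth with nonzero gradient.

\bigskip\noindent{\bf Slip Lines and Spirals}

\noindent We combine Eq.~(\ref{MA}) with the first two harmonics. As in plasticity\cite{Hill}, we use the slip directions $e_1=e^{i(\theta-\pi/4)}$ and $e_2=ie_1$. Let $D_1$ and $D_2$ be the derivatives along them, and put $\alpha=D_1\theta$, $\beta=D_2\theta$. Then
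\be
D_je_1=(D_j\theta)e_2,\qquad D_je_2=-(D_j\theta)e_1,\qquad [D_1,D_2]=-\alpha D_1-\beta D_2 .
\ee
The components of the Hessian of $\theta$ in this frame are
\be
\theta_{11}=D_1\alpha-\alpha\beta,\qquad
\theta_{22}=D_2\beta+\alpha\beta,\qquad
\theta_{12}=D_2\alpha-\beta^2=D_1\beta+\alpha^2 .
\ee
Evaluating $\im\partial^2e^{2i\theta}=0$ with axes along $e_1,e_2$ gives $\theta_{12}=\alpha^2-\beta^2$. Equivalently, we have Hencky's relations
\be\label{hencky}
D_2\alpha=\alpha^2,\qquad D_1\beta=-\beta^2 .
\ee
The arm is $a=e_1/(\beta+i\alpha)$, so Eq.~(\ref{MA}) reads
\be
\theta_{11}\theta_{22}-\theta_{12}^2=\alpha\beta(\theta_{11}-\theta_{22})+(\beta^2-\alpha^2)\theta_{12}.
\ee
With $\theta_{12}=\alpha^2-\beta^2$, this simplifies to
\be\label{MA2}
D_1\alpha\;D_2\beta=-\alpha^2\beta^2 .
\ee
We show that $c(x)=x-a(x)$ is locally constant in each of two cases.

\medskip\par\noindent{\em (a) Both slip lines are curved, $\alpha\beta\ne0$.}
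Put $r_1=1/\alpha$, $r_2=1/\beta$, and $\lambda=D_1r_1$. Equations~(\ref{hencky}) and (\ref{MA2}) show that $\lambda\neq0$ and
\be
D_2r_1=-1,\qquad D_1r_2=1,\qquad D_2r_2=-1/\lambda .
\ee
Applying the commutator to $r_1$ and $r_2$ gives $D_2\lambda=\alpha\lambda-\beta$ and $D_1\lambda=\lambda(\beta-\alpha\lambda)$. Both derivatives of $\kappa=\lambda r_1/r_2$ then vanish. The nonzero vector field $X=r_1e_1+\kappa r_2e_2$ satisfies
\be
D_jX=i(1+\kappa)e_j,\qquad X\cdot\nabla\theta=1+\kappa .
\ee
Thus $X$ generates a rigid motion that leaves the pattern invariant.

If $\kappa\ne-1$, the motion is a rotation. Placing its center at the origin, we have $\theta=\arg x+\gamma(t)$ with $t=|x|^2$. Since $\partial^m[\bar x^{-m}f(x\bar x)]=f^{(m)}(t)$, Eq.~(\ref{pde}) says that $t^n\sin2n\gamma$ is a polynomial in $t$ of degree less than $2n$. Hence $u=\sin2\gamma$ is affine in $1/t$. If it were not constant, $\sin4\gamma$ would be a rational function of $u$ with square $4u^2(1-u^2)$, which is impossible. So $\gamma$ is constant, and $c(x)=0$.

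If $\kappa=-1$, a joint rotation makes $\theta$ a function of $x_1$ alone. Then $\sin2\theta$ is affine and $\sin4\theta$ is a polynomial. The same argument makes $\theta$ constant, so this possibility does not occur.

\medskip\par\noindent{\em (b) One family of slip lines is straight on an open set.}
Adding $\pi/2$ to $\theta$ if necessary, we have $\alpha\equiv0$ and $\beta\ne0$. Put $r=1/\beta$ and $\sigma=rD_2r$. Then $D_1r=1$, and the commutator gives $D_1\sigma=0$. In the local coordinates $(r,\theta)$, the function $\sigma$ depends only on $\theta$, while $D_1=\partial_r$ and $D_2=r^{-1}(\partial_\theta+\sigma\partial_r)$. From $\partial=\bar e_1(D_1-iD_2)/2$ we obtain
\be
\partial\left(e^{ik\theta}f\right)=\frac{e^{i\pi/4}}2\,e^{i(k-1)\theta}
\left[\partial_r+\frac{k-i\partial_\theta}r-\frac{i\sigma}r\,\partial_r\right]f .
\ee
The last term raises the degree in $1/r$ by two, and the others by one. Four applications show that $\partial^4e^{4i\theta}$ is a polynomial in $1/r$, with coefficients depending on $\theta$, whose term of degree seven is $\frac{15}4i\sigma^3r^{-7}$. As this polynomial is real, $\sigma=0$. Both derivatives of $c=x-re_1$ then vanish.

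\medskip
Now let $\theta$ be smooth on a connected open set $U$. It is not constant, so the set where $\nabla\theta\ne0$ has a component $U'$. The two cases cover a dense open subset of $U'$, and hence the smooth function $c(x)$ is constant on $U'$. Then $|\nabla\theta|=1/|x-c|$ on $U'$, which cannot tend to zero at a point of $U$. Thus $U'=U$, and $\theta-\arg(x-c)$ is constant by Eq.~(\ref{arm}). This completes the proof of Proposition 1.

\bigskip\noindent{\bf Completion of the Rings}

\noindent It remains to show that a spiral patch cannot end part of the way around its center, whatever lies beyond its edge. We adapt the maximum principle argument behind Kashiwara's watermelon theorem, as presented in Ref.~\cite{DKSU}, to the packets $g^m$. Let $\Omega$ be bounded, take $c=0$, and write $P=P_{0,\gamma}$. Let $z_\gamma=e^{2i(\arg x+\gamma)}$ be the spiral on the whole plane.

\medskip\noindent{\bf Claim.} {\em Let an open disc $D\subset P$ have a boundary point $x_0\ne0$ at which its inward unit normal $N$ is not parallel to $x_0$. Then $x_0\in P$.}

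\medskip
For $x'$ near $x_0$ and complex $t$, put $k=1/x'+it\bar N$ and $k^*=1/\bar x'-itN$, and define
\be
\Gamma(\zeta,t)=\left(1+\frac{k^*\bar\zeta}2\right)\exp\left(-\frac{k\zeta}2-\frac{kk^*|\zeta|^2}4\right),\qquad
\Psi_m(t)=\int\left(z^n-z_\gamma^n\right)(x)\;\Gamma(x-x',t)^m\,d^2x .
\ee
For real $t$ we have $\Gamma=g(k\zeta)$. Then $m|k|^2|\Psi_m(t)|$ is the modulus of the difference between the coefficients $W_m(x',1/k)$ of $z$ and of $z_\gamma$. We first make $\Psi_m$ small at some real $t_1\ne0$, and then carry the smallness to $t=0$.

\medskip\par\noindent{\em (a) Smallness at $t_1$.}
For $x'=x_0$ and real $t$, Eq.~(\ref{mirror}) relates $W_m(x_0,1/k)$ to $W_m(y,-1/k)$, where
\be
y(t)=x_0-2/k=-x_0+2it\bar Nx_0^2+O(t^2).
\ee
The disc $-D$ lies in $P_{0,-\gamma}$ by Proposition 1(iii), and its inward normal at $-x_0$ is $-N$. The component of $y'(0)$ along this normal is $2\,\im[(\bar Nx_0)^2]$. If $N$ is not perpendicular to $x_0$, this is nonzero, and $y(t_1)\in-D$ for some small $t_1\ne0$. Moreover $-1/k\ne y$ there, because $1/k\ne x_0$.

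If $N$ is perpendicular to $x_0$, then $k=(1+it\bar Nx_0)/x_0$ vanishes at a real nonzero value of $t$. Taking $t_1$ just short of this value puts $y(t_1)$ outside the closure of $\Omega$.

In both cases, part (d) of the Lemma applies to $z$ at $(y,-1/k)$. It also applies to $z_\gamma$ at $(x_0,1/k)$. Hence
\be\label{small}
|\Psi_m(t)|\le Ce^{-\epsilon m}
\ee
on a real interval $I'$ around $t_1$, uniformly for $x'$ near $x_0$. We can choose a compact interval $I$, with $0$ and $I'$ in its interior, on which $k$ stays away from zero.

\medskip\par\noindent{\em (b) Growth off the real axis.}
Write $t=\tau+is$. There are $b,s_0>0$ such that $\re(kk^*)/4-|k^*|^2/8\ge b$ for $\tau\in I$ and $|s|\le s_0$. The inequality used for Eq.~(\ref{g}) then gives
\be
|\Gamma(\zeta,t)|\le\exp\left[s\,\re(\bar N\zeta)-b|\zeta|^2\right],
\ee
so $\Psi_m$ is holomorphic there. Let $r$ be the radius of $D$, and arrange that $s_0\le br/2$. The integrand of $\Psi_m$ vanishes a.e.\ on $D$, and outside $D$ we have $\re[\bar N(x-x_0)]\le|x-x_0|^2/2r$.

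Let $\eta>0$ be small, and $|x'-x_0|\le\eta^2$. For $x\notin D$ and $\zeta=x-x'$, it follows that $\re(\bar N\zeta)\le\eta^2+(|\zeta|^2+\eta^4)/r$. We use this when $0\le s\le s_0$. When $-\eta\le s\le0$, we use $\eta|\zeta|\le\eta^2/2b+b|\zeta|^2/2$ instead. In both ranges $|\Gamma|\le\exp(C\eta^2-b|\zeta|^2/2)$, and therefore
\be\label{growth}
\ln|\Psi_m|\le C+Cm\eta^2\qquad\mbox{on }I\times[-\eta,s_0],
\ee
with $C$ independent of $\eta$.

\medskip\par\noindent{\em (c) The maximum principle.}
Fix $0<\ell<s_0$ with $[-\ell,\ell]$ in the interior of $I$. Apply the two-constants theorem on $I\times[0,s_0]$, using Eq.~(\ref{small}) on the boundary arc $I'$ and Eq.~(\ref{growth}) elsewhere. On the segment $|\tau|\le\ell$, $s=\ell$, it gives $\ln|\Psi_m|\le C+m(C\eta^2-\epsilon')$, with $\epsilon'>0$ independent of $\eta$. As $\ln|\Psi_m|$ is subharmonic, comparison on the rectangle $[-\ell,\ell]\times[-\eta,\ell]$ yields
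\be
\ln|\Psi_m(t)|\le C+m\left\{C\eta^2-\epsilon'\cos\frac{\pi\tau}{2\ell}\;
\frac{\sinh[\pi(s+\eta)/2\ell]}{\sinh[\pi(\ell+\eta)/2\ell]}\right\}.
\ee
At $t=0$ the negative term is of order $\eta$, and dominates when $\eta$ is small. Thus $\Psi_m(0)$ decays exponentially for all $|x'-x_0|\le\eta^2$. At these points the coefficients $W_m(x',x')$ of $z$ and $z_\gamma$ differ by $o(1)$. Part (a) of the Lemma for $z_\gamma$, followed by part (b) for $z$, shows that $z=z_\gamma$ a.e.\ near $x_0$. This proves the Claim.

\medskip
We finish with a nearest-point argument, in the manner of Bony\cite{Bony}. Let $\Delta(x)$ be the squared distance from $x$ to the complement of $P$, a closed set containing the origin. For $x\in P$, apply the Claim to the largest disc in $P$ centered at $x$. It shows that any nearest point of the complement has the form $\mu x$ with $\mu$ real, and necessarily $0\le\mu\le2$. For $x\notin P$ the same holds with $\mu=1$. Hence, for all $x$ and all angles $\omega$,
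\be
\Delta\left(e^{i\omega}x\right)\le\left|e^{i\omega}x-\mu x\right|^2\le\Delta(x)+2|x|^2\omega^2 .
\ee
Dividing a rotation into many small steps shows that $\Delta$ is invariant under rotations. So is $P=\{\Delta>0\}$, which proves Proposition 2.

\end{document}
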